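# Clustering of Correlated Covariates in Sparse Multitask Regression via Rearrangement

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *Group Ordered Weighted* $\ell_1$ (GrOWL) penalty is a regularizer for multitask regression with correlated covariates. Oswal, Cox, Lambon Ralph, Rogers and Nowak showed that it assigns equal coefficient rows to identical covariates, and rows of equal length and nearly equal direction to nearby covariates. Their proof rests on a transfer lemma that tracks how a perturbation changes the ranks of the coefficients. We give a shorter, self-contained proof in which no ranks are tracked. Sorting only the perturbed matrix yields one inequality involving two rows, and two substitutions into it give all three conclusions. The resulting bound on the distance between the rows is sharp. It recovers the originally stated constant for every weight sequence for which that constant is valid, and we give counterexamples for the remaining sequences.**

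## I. Introduction

Sparse regression methods tend to select only a few members of a set of strongly correlated covariates. This is a drawback in applications such as brain imaging, where the selected set is itself the object of study. In single-task regression, remedies include the elastic net [5], OSCAR [6] and the ordered weighted $\ell_1$ (OWL) norm, whose clustering properties were established by Figueiredo and Nowak [3], [4]. Oswal *et al.* [1], [2] introduced GrOWL as a multitask version of OWL. Their main theoretical result, stated in three parts as Theorems III.1–III.3 of [1], is that nearby columns of the design matrix receive nearby rows of coefficients.

The proof in [1], which is the simplest we know of, has three ingredients. The first is a transfer lemma, deduced from Lemma 2.1 of [3]. That lemma is proved by following two entries through the sorted order and estimating two telescoping sums over the entries they pass. The second is an auxiliary constrained minimization, used for identical columns. The third is a completion of squares, tuned to the target constant, which bounds the effect of averaging two rows.

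This paper dispenses with all three. We keep the idea from [1], [3] of transferring a vector from one row to another, and we use the same two directions of transfer as [1]. The simplification is to evaluate *both* matrices with the weights assigned by the *perturbed* one. The unchanged rows then cancel, whatever happens to their ranks. This step needs only the standard description of a sorted norm as a maximum over permutations (see, e.g., [8, App. A.2]). Moving the two rows slightly toward each other, rather than averaging them, then gives the sharp constant directly. Identical columns become a special case.

The whole proof consists of Lemma III.1 and the first three proofs in Appendix A. Most of the remainder concerns the constant printed in Theorem III.3 of [1], which is slightly too small for some weights, so that the statement cannot be proved verbatim. We determine exactly when it holds, and give the optimal replacement when it does not.

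## II. Clustering Correlated Covariates via GrOWL

Let $X\in\mathbb R^{n\times p}$ have columns $x_1,\dots,x_p$, with $p\ge2$, and let $Y\in\mathbb R^{n\times r}$. The rows of $B\in\mathbb R^{p\times r}$ are denoted by $\beta_i$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute values of all entries. Given weights $w_1\ge\dots\ge w_p\ge0$, consider

$$\min_{B}\ L(B)+G(B),\qquad G(B)=\sum_{i=1}^p w_i\|\beta_{[i]}\|, \tag{1}$$

where $\beta_{[i]}$ is the $i$-th longest row. Unless stated otherwise, $L(B)=\|Y-XB\|_1$.

Fix a minimizer $\widehat B$ and indices $j\ne k$. Put $a=\widehat\beta_j$, $b=\widehat\beta_k$ and

$$\Delta=\min_{i<p}(w_i-w_{i+1}),\qquad \sigma=w_{p-1}+w_p,\qquad \delta=\sqrt r\,\|x_j-x_k\|_1 .$$

Two weights in different positions differ by at least $\Delta$ and sum to at least $\sigma$. Also $\sigma\ge\Delta+2w_p$. In this notation, the three assertions of [1] are as follows.

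- **(S1)** If $x_j=x_k$ and $\Delta>0$, then $a=b$. This holds also for the loss $\|Y-XB\|_F^2$.
- **(S2)** If $\delta\le\Delta$, then $\|a\|=\|b\|$.
- **(S3)** If $\delta\le\Delta/\phi$ with $\phi\ge1$, then $\|a-b\|\le c_\phi\|b\|$, where $c_\phi=8\phi/(4\phi^2+1)$. Hence, for nonzero rows, $\cos\angle(a,b)\ge1-c_\phi^2/2\ge1-2/\phi^2$.

These are stated in [1] for "the solution" of (1). At the endpoint $\delta=\Delta$ they can fail for an arbitrary choice among several minimizers (Appendix C). We therefore adopt the following convention.

*If $\delta<\Delta$, then $\widehat B$ is any minimizer. If $\delta=\Delta$, then $\widehat B$ is the minimizer of least Frobenius norm.*

The latter is well defined because the minimizers form a closed convex set. The convention is no restriction when the solution is unique.

We also assume $\Delta>0$, which loses nothing. If $\Delta=0$, the hypotheses of (S2) and (S3) force $x_j=x_k$. Swapping rows $j$ and $k$ then preserves both the objective and the Frobenius norm, so $a=b$.

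## III. Clustering by Rearrangement

This section derives the two-row inequality and states its consequences. Each theorem is followed by a sketch, and the complete proofs are in the appendices.

### A. Two-row inequality

For every matrix $B$ and every reordering $u_1,\dots,u_p$ of the weights,

$$G(B)\ \ge\ \sum_{i=1}^p u_i\|\beta_i\|. \tag{2}$$

This is the rearrangement inequality [7, Thm. 368]. It holds because, whenever a shorter row has a larger weight than a longer row, exchanging the two weights increases the sum.

**Lemma III.1.** *For a row vector $h\in\mathbb R^r$, let $V$ be $\widehat B$ with rows $j,k$ replaced by $a-h$ and $b+h$. Let $s,t$ be the weights these two rows receive in $G(V)$, with ties broken arbitrarily. Then*

$$
\begin{aligned}
s\big(\|a\|-\|a-h\|\big)+t\big(\|b\|-\|b+h\|\big)
&\le G(\widehat B)-G(V)\\
&\le L(V)-L(\widehat B)\ \le\ \delta\|h\|.
\end{aligned}\tag{3}
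$$

*Proof.* Apply (2) to $\widehat B$, giving each row the weight it receives in $G(V)$, and subtract $G(V)$. The unchanged rows cancel, which proves the first inequality. The second is the optimality of $\widehat B$. The third holds because the two residuals differ by $(x_j-x_k)h$, whose $\ell_1$ norm is $\|x_j-x_k\|_1\|h\|_1\le\delta\|h\|$. □

The first consequence is (S1).

**Theorem III.1** (Identical columns)**.** *If $x_j=x_k$, then $a=b$. This holds for any loss that depends on $B$ only through $XB$.*

*Proof sketch.* This is the case $\delta=0$ of the next two theorems.

The second consequence is (S2). It uses only the difference of the weights $s$ and $t$.

**Theorem III.2** (Equal lengths)**.** *If $\delta\le\Delta$, then $\|a\|=\|b\|$.*

*Proof sketch.* If $a$ is the longer row, take $h$ to be a small positive multiple of $a$. The left side of (3) is then at least $(s-t)\|h\|\ge\Delta\|h\|$.

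The third consequence is the sharp form of (S3). Once the lengths are equal, it uses only the sum of $s$ and $t$.

**Theorem III.3** (Nearby rows)**.** *If $\delta\le\Delta$, then*

$$\|a-b\|\le\frac{2\delta}{\sigma}\,\|b\|. \tag{4}$$

*For nonzero rows it follows that $\cos\angle(a,b)\ge1-2\delta^2/\sigma^2$.*

*Proof sketch.* Take $h=\tau(a-b)$ in (3), divide by $\tau$, and let $\tau\downarrow0$.

### B. Optimal constant

Suppose that $\delta\le\Delta/\phi$. Since $\sigma\ge\Delta$, Theorem III.3 gives $\|a-b\|\le(2/\phi)\|b\|$ and the final cosine bound $1-2/\phi^2$ of (S3) for all weights. The slightly smaller constant $c_\phi$ is recovered as follows.

**Corollary III.1.** *Assertion (S3) holds in each of these cases:*

1. *$\sigma\ge\big(1+\frac1{4\phi^2}\big)\Delta$, which is true for every $\phi\ge1$ if $w_p\ge\Delta/8$;*
2. *$r=1$;*
3. *$\widehat B$ has a zero row, or a row shorter than $b$.*

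Case 3 shows that (S3) is correct as printed whenever the solution discards at least one covariate. In general, however, (4) cannot be improved.

**Theorem III.4** (Sharpness)**.** *Let $p,r\ge2$, let $w$ be any weight sequence with $\Delta>0$, and let $0<\delta<\Delta$. There are $X,Y$ with $\sqrt r\,\|x_{p-1}-x_p\|_1=\delta$ for which (1) has a unique minimizer, whose last two rows are unit vectors at distance $2\delta/\sigma$.*

*Proof sketch.* Choose a loss that fixes the mean of the two rows and rewards their separation at the largest rate allowed by (3).

If cases 1 and 2 both fail, then $2\delta/\sigma>c_\phi$ for $\delta$ slightly below $\Delta/\phi$. Thus, for given $w,r,\phi$, *assertion (S3) holds for all data if and only if case 1 or case 2 applies.* For example, take $p=r=2$, $w=(1,0)$, $\phi=2$ and $\delta=1/2$. The two rows are then at distance $1$, whereas $c_2=16/17$.

The discrepancy comes from the step in [1] asserting that averaging the two rows lowers $G$ by at least $\Delta(\|a\|+\|b\|-\|a+b\|)$. For $w=(\Delta,0)$ and rows of equal length, the decrease is half this amount.

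## IV. Conclusion

The clustering properties of GrOWL follow from one inequality, obtained by evaluating a minimizer with the weights of a perturbed matrix. The smallest difference between two weights forces equal row lengths, and the smallest sum of two weights controls the angle. The argument needs no transfer lemma or subdifferential calculus, and its constant is optimal for $r\ge2$.

## Appendix A
## Proofs of the clustering theorems

### Proof of Theorem III.1

If $x_j=x_k$, then $XV=X\widehat B$, so (3) holds with $\delta=0$ for any such loss. The next two proofs use the loss only through (3). Hence (4) gives $a=b$. □

### Proof of Theorem III.2

By symmetry, suppose for a contradiction that $\|a\|>\|b\|$. Let $h$ be a positive multiple of $a$ with $\|h\|<(\|a\|-\|b\|)/2$. Then

$$\|a-h\|=\|a\|-\|h\|>\|b\|+\|h\|\ge\|b+h\|.$$

So $s-t\ge\Delta$, and the left side of (3) is at least $(s-t)\|h\|\ge\Delta\|h\|$. This is impossible if $\delta<\Delta$.

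If $\delta=\Delta$, equality holds throughout (3), so $V$ is also a minimizer. But

$$\|V\|_F^2-\|\widehat B\|_F^2\le-2\|h\|\big(\|a\|-\|b\|-\|h\|\big)<0,$$

contrary to the choice of $\widehat B$. □

### Proof of Theorem III.3

By Theorem III.2, the rows have a common length $\rho$. We may assume that $d=\|a-b\|>0$, so that $\rho>0$. Take $h=\tau(a-b)$ with $0<\tau<1$. Both new rows have length $\rho_\tau$, where $\rho_\tau^2=\rho^2-\tau(1-\tau)d^2$. Since $s+t\ge\sigma$, inequality (3) gives

$$\delta\tau d\ \ge\ \sigma(\rho-\rho_\tau)=\frac{\sigma\tau(1-\tau)d^2}{\rho+\rho_\tau}.$$

Divide by $\tau d$ and let $\tau\downarrow0$ to obtain $\delta\ge\sigma d/(2\rho)$, which is (4). Finally, $\cos\angle(a,b)=1-d^2/(2\rho^2)$. □

### Proof of Corollary III.1

By the last identity, it suffices to prove the distance bound.

In case 1, we have $2\delta/\sigma\le2\Delta/(\phi\sigma)\le c_\phi$.

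In case 2, Theorem III.2 gives $a=\pm b$. Suppose that $a=-b\ne0$ and take $h=a$, so that both new rows vanish. The left side of (3) is $(s+t)\|h\|\ge\Delta\|h\|$. This forces $\delta=\Delta$ and makes $V$ a minimizer of smaller Frobenius norm, a contradiction. Hence $a=b$.

In case 3, we may assume $\rho>0$, so some row is shorter than $\rho$. For small $\tau$ in the preceding proof, neither modified row is ranked last. Thus $s+t\ge w_{p-2}+w_{p-1}\ge3\Delta$, and that proof gives $d\le2\rho/(3\phi)\le c_\phi\rho$. □

## Appendix B
## Extension to the squared Frobenius loss

Let $L(B)=\|Y-XB\|_F^2$, $R=Y-X\widehat B$ and $q=x_j-x_k$. Comparison with $B=0$ gives $\|R\|_F\le\|Y\|_F$. Setting $\delta_2=2\|Y\|_F\|q\|$, we have

$$L(V)-L(\widehat B)=2\langle q^TR,h\rangle+\|q\|^2\|h\|^2\le\big(\delta_2+\|q\|^2\|h\|\big)\|h\|.$$

So (3) holds for all sufficiently small $h$ with any number larger than $\delta_2$ in place of $\delta$. The proofs of Theorems III.2 and III.3 need only small $h$. Hence, if $\delta_2<\Delta$, every minimizer satisfies

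$$\|a\|=\|b\|,\qquad \|a-b\|\le\frac{2\delta_2}{\sigma}\|b\|.$$

No normalization of the columns is needed. If $\|x_j\|=\|x_k\|$, as in Appendix B of [1], then $Y$ may be replaced in $\delta_2$ by the partial residual $Y'=R+x_ja+x_kb$ used there. Indeed, in that case $q^TR=q^TY'-\frac12\|q\|^2(a-b)$, and both of our choices of $h$ satisfy $\langle a-b,h\rangle\ge0$.

## Appendix C
## Extremal examples

### Proof of Theorem III.4

Let $e=(1,\dots,1)/\sqrt r$ and let $f$ be a unit row vector orthogonal to $e$. Define $\theta\in(0,\pi/2)$ by $\sin\theta=\delta/\sigma$. Let $B^\star$ have rows $f,\dots,f,a^\star,b^\star$, where

$$a^\star=f\cos\theta+e\sin\theta,\qquad b^\star=f\cos\theta-e\sin\theta .$$

All rows are unit vectors, and $\|a^\star-b^\star\|=2\delta/\sigma$.

For a general $B$, write $m=(\beta_{p-1}+\beta_p)/2$ and $z=(\beta_{p-1}-\beta_p)/2$. Fix $M>2w_1$ and take

$$L(B)=M\sum_{i\le p-2}\|f-\beta_i\|_1+M\|f\cos\theta-m\|_1+\frac{\delta}{\sqrt r}\|e-z\|_1 .$$

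This has the form $\|Y-XB\|_1$ with $n=p$. The last two columns of $X$ are $\big(0,\dots,0,\frac M2,\pm\frac{\delta}{2\sqrt r}\big)^T$, so they are at the required distance.

Average (2) over the two ways of giving $w_{p-1},w_p$ to the last two rows, and apply the Cauchy–Schwarz inequality:

$$
\begin{aligned}
G(B)&\ge\sum_{i\le p-2}w_i\langle f,\beta_i\rangle+\frac\sigma2\big(\langle a^\star,\beta_{p-1}\rangle+\langle b^\star,\beta_p\rangle\big)\\
&=\sum_{i\le p-2}w_i\langle f,\beta_i\rangle+\sigma\cos\theta\,\langle f,m\rangle+\delta\langle e,z\rangle .
\end{aligned}\tag{5}
$$

Also $\|e-z\|_1/\sqrt r\ge1-\langle e,z\rangle$. Therefore

$$
\begin{aligned}
L(B)+G(B)\ \ge\ \delta&+\sum_{i\le p-2}\Big[M\|f-\beta_i\|_1+w_i\langle f,\beta_i\rangle\Big]\\
&+\Big[M\|f\cos\theta-m\|_1+\sigma\cos\theta\,\langle f,m\rangle\Big],
\end{aligned}
$$

with equality at $B^\star$. Since $M$ exceeds $\sigma$ and every $w_i$, the brackets are minimized exactly when $\beta_i=f$ and $m=f\cos\theta$. Hence $B^\star$ is a minimizer.

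Any minimizer must have these same values of $\beta_i$ and $m$, and must give equality in (5). Its last two rows are therefore multiples of $a^\star$ and $b^\star$, respectively, with sum $a^\star+b^\star$. As $a^\star$ and $b^\star$ are linearly independent, the minimizer is $B^\star$. □

### The endpoint $\delta=\Delta$

Take $n=r=1$, $X=(1\ \ 0)$, $Y=1$ and $w=(1,0)$, so that $\delta=\Delta=1$. The objective $|1-\beta_1|+\max(|\beta_1|,|\beta_2|)$ is at least $1$, and it equals $1$ at $(\beta_1,\beta_2)=(1,0)$. This minimizer violates (S2), and also (S3) with $\phi=1$. A convention such as the one in Section II is therefore necessary.
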